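\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\pra}[1]{{\rm Pr}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Par}{\mathsf{P}}
\newcommand{\col}{\mathbf{c}}
\newcommand{\am}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mybreak}{\par\vspace{2mm}\noindent}

\begin{document}

\title{Network homophily via reverse tail inequalities.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random coloring model, the significance of an observed homophily is the probability that a random coloring with the same class sizes has at least as many monochromatic edges. Tail inequalities bound this probability from above. We ask how small it can be. For two classes of fixed proportions we prove a lower bound valid for every graph with $n$ vertices, $m$ edges and degrees $d_v\leq\log n$, provided that $W=\sum_v\sqrt{d_v}$ is a large enough multiple of $n$. No randomness, regularity or girth is assumed. The bound concerns deviations of order $W$ and is expressed through a one-dimensional martingale. For equal classes and large degrees it attains the exponent of the Erd\H{o}s--R\'enyi graph, given by the Parisi formula, at every level whose Parisi measure is supported on an interval starting at zero. At these levels no such network makes homophily less likely, to leading exponential order, than a random one. Without any hypothesis on Parisi measures, an explicit martingale shows that each of these graphs, if $n$ is even, has a bisection cutting at most $(m-0.7627\,W)/2$ edges. The constant cannot exceed the Parisi constant $0.7631\ldots$, so the best constant in Alon's bisection theorem is determined, for large degrees at most $\log n$, to within one part in a thousand.
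\end{abstract}

\section{Introduction}\label{sec:intro}
A network whose vertices are divided into classes is homophilic when the classes induce more edges than chance would explain. The \emph{random coloring model} of Apollonio, Franciosa and Santoni \cite{afs0,afs} gives a meaning to chance: the graph $G$ is kept fixed and the classes are redrawn uniformly, with their sizes preserved. If $M_i$ is the number of edges induced by class $i$, the significance of an observation is a tail probability of the vector $(M_i)$. That probability is hard to compute, and in \cite{afs} it is replaced by Cantelli's bound. Later work gives laws of large numbers \cite{apo} and exponential upper bounds \cite{zou}.

Two questions raised by \cite{afs} call for inequalities in the opposite direction. The first is how far an upper bound can be from the true significance. The second is where the scale of a homophily score ends, since maximizing the score over colorings with given class sizes is NP-hard. Both are instances of one extremal problem: \emph{how unlikely can a given amount of homophily be, and which networks make it least likely?}
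\mybreak
Random graphs are the natural candidates. For random regular graphs and weak homophily the exponent is the one predicted by the first moment \cite{gpy}. For strong homophily the problem is a spin glass. Dembo, Montanari and Sen \cite{dms} proved that the minimum bisection of a random $d$-regular graph cuts
\begin{equation}\label{eq:dms}
n\left(\frac d4-\frac{\Par_*}{2}\sqrt d+o(\sqrt d)\right)
\end{equation}
edges, where $n\to\infty$ first and then $d\to\infty$. Here $\Par_*$ is the ground state energy of the Sherrington--Kirkpatrick (SK) model, numerically $0.76316\ldots$ \cite{cr}.

Much less is known for arbitrary graphs. Alon \cite{alon} proved that every large $d$-regular graph has a bisection of the size \eqref{eq:dms} with some positive constant in place of $\Par_*$. R\"aty, Sudakov and Tomon \cite{rst} obtained this order of magnitude for much larger degrees, and \cite{aks} contains a related bound for modularity. On locally treelike graphs, Gaussian waves give the constant $2/\pi=0.6366\ldots$ (see \cite{lyons}). The closest result to ours is by El Alaoui, Montanari and Sellke \cite{ems}, who reach $\Par_*$ on locally treelike regular graphs under the \emph{no overlap gap} hypothesis for the SK model. Their analysis uses the absence of short cycles, whereas observed networks are usually full of them. It also concerns the extreme value only, and not its probability.
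\mybreak
In this paper we remove the assumptions of girth and regularity, and we treat the tail probability itself. Let $W=\sum_v\sqrt{d_v}$. All statements concern graphs with maximum degree at most $\log n$ and with $W/n$ larger than a constant that depends on the accuracy required.
\begin{itemize}
\item[--] For two classes of any fixed proportions, each martingale from a simple family yields a lower bound, exponential in $n$, on the probability that both $M_1$ and $M_2$ exceed their means by a given multiple of $W$ (Theorem \ref{thm:main}).
\item[--] One explicit martingale shows that, for even $n$, exponentially many bisections cut at most $(m-eW)/2$ edges, for every
$$e<\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.76275\ldots$$
By \eqref{eq:dms} this fails for $e>\Par_*$ (Theorem \ref{thm:explicit}).
\item[--] For equal classes, another martingale gives the exact worst-case exponent at every level whose Parisi measure has no gap. It is the Legendre transform of the Parisi free energy, and random graphs attain it (Theorem \ref{thm:parisi}).
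\end{itemize}
The first two results are unconditional. The hypothesis in the third is known up to and slightly beyond the spin glass transition \cite{zhou}, and Parisi's theory predicts it at all temperatures. We do not prove it.
\mybreak
The proof colors the vertices one at a time. Each undecided vertex carries a bias, and each decision shifts the other biases. Building a near-optimal configuration from martingale increments is an idea of Subag \cite{subag} and Montanari \cite{mon}, developed in \cite{ems,jss}. Deciding the vertices in turn resembles guided decimation \cite{mrs}. Our main point is the rule for the shifts. Message passing adds the contributions of all walks between two vertices, and short cycles then destroy control of the variances. We add their \emph{squares} and take a square root. The variances remain those of a tree, while an elementary inequality shows that the covariances along edges are, to leading order, at least those of a tree.

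Section \ref{sec:models} fixes the notation and defines the martingales. Section \ref{sec:cov} constructs the coloring process and studies its covariances. Section \ref{sec:tail} proves the reverse tail inequality. Section \ref{sec:appl} applies it to the two martingales above and discusses the outcome, and Section \ref{sec:concl} lists what remains open.

\section{Homophily in random models.}\label{sec:models}
Graphs are simple and logarithms are natural. The graph $G$ has vertex set $V=[n]$ and $m$ edges, $d_v$ is the degree of $v$, and $v\sim w$ denotes adjacency. We set
$$W=\sum_{v\in V}\sqrt{d_v},\qquad \Gc(\ell)=\left\{G:\ \max_v d_v\leq\log n,\ W\geq\ell n\right\}.$$
For instance, $\Gc(\ell)$ contains every $d$-regular graph with $\ell^2\leq d\leq\log n$.

\subsection{The random coloring model}
Fix $p\in(0,1)$, and put $p_1=p$, $p_2=1-p$ and $\eta=2p-1$. We consider profiles $\col=(c_1,c_2)$ with $c_1+c_2=n$ and $|c_1-pn|\leq1$. A coloring is identified with a vector $\xi\in\{-1,1\}^V$ which equals $1$ on the first class. Probabilities of events concerning $M_1,M_2$ refer to a uniform coloring of profile $\col$. The mean of $M_i$ is
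$$\am{M}_i=m\frac{c_i(c_i-1)}{n(n-1)}=p_i^2m+O(m/n).$$
For $x\in[-1,1]^V$ let
$$Y(x)=\sum_{vw\in E(G)}(x_v-\eta)(x_w-\eta).$$
Expanding the indicators of the two classes gives, for every $\xi\in\{-1,1\}^V$,
\begin{equation}\label{eq:MY}
M_i=p_i^2m\pm\frac{p_i}{2}\sum_vd_v(\xi_v-\eta)+\frac14Y(\xi),
\end{equation}
with the upper sign for $i=1$. We write $H(x)$ for the entropy of a random sign with mean $x$. Thus $H(\pm1)=0$, $H''(x)=-1/(1-x^2)$, and there are $\exp(nH(\eta)+O(\log n))$ colorings of profile $\col$.

\subsection{Coloring schemes}
A \emph{scheme} consists of a horizon $T>0$, a continuous rate $\lambda:[0,T]\to[0,\infty)$, and a bounded continuous function $u:[0,T]\times(-1,1)\to[0,\infty)$ that is locally Lipschitz in its second argument, uniformly in the first. We require that the diffusion
$$dU_t=u(t,U_t)\,dB_t,\qquad U_0=\eta,$$
where $B$ is a Brownian motion, stays in $(-1,1)$ up to time $T$. We put $u(t,\pm1)=0$.

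Let $\tau$ be the first ring of an independent Poisson clock of rate $\lambda(t)$, with $\tau=\infty$ if there is none. The martingale $\X$ follows $U$ until time $\tau$, when it jumps to a random sign with mean $U_\tau$ and stops. Its generator is
$$\mathcal L_tf(x)=\frac12u(t,x)^2f''(x)+\lambda(t)\left(\frac{1+x}2f(1)+\frac{1-x}2f(-1)-f(x)\right).$$
The function $q(t)=\E\X_t^2$ has derivative $q'(t)=\E[u(t,\X_t)^2+\lambda(t)(1-\X_t^2)]$. The \emph{energy} and the \emph{entropy} of the scheme are
\begin{align}
\En&=\int_0^T\E[u(t,\X_t)]\sqrt{q'(t)}\,dt,\label{eq:energy}\\
\Sn&=\E H(U_{\tau\wedge T})=\int_0^T\lambda(t)\,\E H(\X_t)\,dt+\E H(\X_T).\label{eq:entropy}
\end{align}
By concavity, $\Sn\leq H(\eta)$. One should think of $\X_t$ as the bias of a single vertex. The aim is to run a copy of $\X$ at every vertex of $G$, with neighboring copies as correlated as possible.

\section{Covariance structure of a sequential coloring}\label{sec:cov}
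In this section we fix $\delta>0$ and a scheme for which $u(t,x)$ vanishes when $|x|$ is close to $1$. The graph $G$ runs through a sequence with minimum degree $d\to\infty$ and maximum degree $\Delta\leq2\log n$. Implied constants depend only on $\delta$ and the scheme.

Given a time $t$ and a state $x\in[-1,1]^V$, put
$$u_v=u(t,x_v),\qquad a_v=\delta+\lambda(t)(1-x_v^2)+u_v^2,\qquad A_v=\sum_{w\sim v}a_w\geq\delta d_v .$$
For $v,y\in V$ define $g_v(y)$ by the linear system
\begin{equation}\label{eq:green}
A_v\,g_v(y)=\mathbf 1\{y\sim v\}+\sum_{w\sim v}u_w^2\,g_w(y).
\end{equation}
The matrix $N_{vw}=\mathbf 1\{w\sim v\}u_w^2/A_v$ has row sums at most $\kappa=\|u\|_\infty^2/(\|u\|_\infty^2+\delta)<1$. So \eqref{eq:green} has the unique solution $g=\sum_{k\geq0}N^kg^0$, where $g^0_v(y)=\mathbf 1\{y\sim v\}/A_v$, and
\begin{equation}\label{eq:small}
0\leq g_v(y)\leq\frac1{(1-\kappa)\delta d}.
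\end{equation}

At each vertex $y$ we place two \emph{sources}, denoted by $y$ and $y^*$. Their strengths are $s_y=\lambda(t)(1-x_y^2)$ and $s_{y^*}=\delta$, and we put $g_v(y^*)=g_v(y)$. Sums over $z$ run over the sources. We have $\sum_zs_zg^0_v(z)=1-(N\mathbf 1)_v$. Hence the $k$-th term of the series for $g_v$ has $s$-weighted mass $(N^k\mathbf 1-N^{k+1}\mathbf 1)_v$, and it is supported within distance $k+1$ of $v$. Telescoping gives, for every integer $K\geq0$,
\begin{equation}\label{eq:mass}
\sum_zs_zg_v(z)=1,\qquad\sum_{z:\,{\rm dist}(z,v)>K}s_zg_v(z)\leq\kappa^K.
\end{equation}

\paragraph{The process.} Start from $X_v(0)=\eta$ for all $v$. The sources have independent Poisson clocks, of rate $\lambda(t)$ for $y$ and rate $\delta$ for $y^*$. When the source $z$ rings at time $t$, evaluate the quantities above at $x=X(t-)$ and proceed as follows.
\begin{enumerate}[label={\rm(\alph*)}]\itemsep0em
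\item If $z=y^*$, let $\zeta$ be an independent fair sign.
\item If $z=y$, replace $X_y$ by a random sign with mean $x_y$, and let $\zeta$ be the resulting increment.
\item In both cases add $u_v\sqrt{g_v(z)}\,\zeta$ to $X_v$ for every vertex $v\neq z$.
\end{enumerate}
The moves in (c) have size $O(d^{-1/2})$ by \eqref{eq:small}, and they vanish near $\pm1$. So for large $d$ a coordinate stays in $(-1,1)$ until its own clock rings, and is frozen at $\pm1$ afterwards. At time $T$ we draw independent signs $\xi_v$ with means $X_v(T)$. The vector $\xi$ is the output.

Every $X_v$ is a martingale. Define vectors $b_v$, with nonnegative coordinates indexed by the sources, by
$$b_v(z)=u_v\sqrt{s_zg_v(z)}\quad(z\neq v),\qquad b_v(v)=\sqrt{s_v}.$$
The predictable covariation of $X_v$ and $X_w$ grows at rate $\ip{b_v}{b_w}$. By \eqref{eq:mass}, $|b_v|=O(1)$, and the part of $b_v$ at distance more than $K$ from $v$ has norm $O(\kappa^{K/2})$.

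The next theorem is the reason why cycles do no harm.

\begin{theorem}\label{thm:cov}
Uniformly in the time and the state,
\begin{align}
\sum_{vw\in E(G)}\ip{b_v}{b_w}&\geq\sum_vu_v\left(\sqrt{A_v}-\sqrt{\delta d_v}\right)-O(W/d),\label{eq:edges}\\
\sum_{v,w\in V}\ip{b_v}{b_w}&=o(n^2\Delta^{-4}).\label{eq:allpairs}
\end{align}
\end{theorem}
\begin{proof}
Let $\alpha_v=u_v/\sqrt{A_v}=O(d_v^{-1/2})$ and fix an edge $vw$. On the right of \eqref{eq:green} keep only the indicator when $z=w$, and only the summand indexed by $w$ otherwise. This gives
$$b_v(z)\geq\alpha_vb_w(z)\qquad\text{for all }z\neq v,$$
and the same holds with $v$ and $w$ exchanged. If $z\notin\{v,w\}$, then the product of $b_v(z)-\alpha_vb_w(z)$ and $b_w(z)-\alpha_wb_v(z)$ is nonnegative. As in the Diaz--Metcalf inequality \cite{dm}, we expand it to get
$$(1+\alpha_v\alpha_w)\,b_v(z)b_w(z)\geq\alpha_vb_w(z)^2+\alpha_wb_v(z)^2.$$
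For $z=w$ we have $b_v(z)b_w(z)\geq\alpha_vb_w(z)^2$, and symmetrically for $z=v$. Summing over $z$,
$$(1+\alpha_v\alpha_w)\ip{b_v}{b_w}\geq\alpha_v\sum_{z\neq v}b_w(z)^2+\alpha_w\sum_{z\neq w}b_v(z)^2.$$
By \eqref{eq:small} and \eqref{eq:mass}, $\sum_{z\neq v}b_w(z)^2=a_w-\delta-O(1/d)$. Also $\alpha_v\alpha_w=O(1/d)$ and $\sum_v\alpha_vd_v=O(W)$. The sum over the edges is therefore at least $\sum_v\alpha_v(A_v-\delta d_v)-O(W/d)$. Since $A_v\geq\delta d_v$, this implies \eqref{eq:edges}.

For \eqref{eq:allpairs} take $K=\lfloor\log n/(8\log\Delta)\rfloor$. At most $\Delta n^{5/4}$ ordered pairs are within distance $2K$, and each of them contributes $O(1)$. Every other pair contributes $O(\kappa^{K/2})$, which is $o(\Delta^{-4})$ because $\Delta\leq2\log n$.
\end{proof}

To use \eqref{eq:edges} we need to know $A_v$, which is a sum over a neighborhood. A law of large numbers for neighborhoods can fail, for instance on disjoint cliques. The obstruction is measured by the graph invariant
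$$\omega_K(G)=\sup\ \frac1W\sum_y\sqrt{d_y}\,\Bigl|\frac1{d_y}\sum_{v\sim y}\phi_v\Bigr|^2 .$$
The supremum is over all families of Euclidean vectors $(\phi_v)_{v\in V}$ with nonnegative coordinates and norm at most $1$, such that $\ip{\phi_v}{\phi_w}=0$ whenever ${\rm dist}(v,w)>K$.

\begin{theorem}\label{thm:lln}
Suppose that $\omega_K(G)\to0$ for every fixed $K$. Let $t\in[0,T]$, let $f$ be continuous on $[-1,1]$, and put $f_v=f(X_v(t))-\E f(\X_t)$. Then
$$\frac1n\sum_vf_v,\qquad\frac1W\sum_v\sqrt{d_v}\,f_v,\qquad\frac1W\sum_y\sqrt{d_y}\,\Bigl|\frac1{d_y}\sum_{v\sim y}f_v\Bigr|$$
tend to zero in $L^1$.
\end{theorem}
\begin{proof}
Let $\varpi$ be the distribution $\varpi(y)=\sqrt{d_y}/W$. Independently of the process, draw a pair $(v,w)$ in one of three ways: two independent uniform vertices, two independent vertices with law $\varpi$, or two independent uniform neighbors of a vertex with law $\varpi$. By Cauchy--Schwarz it suffices to show that $\E f_vf_w\to0$ in each case.

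In each case $\pra{v=w}\to0$. Moreover, the average of $\ip{b_v}{b_w}$ over the pair tends to zero, uniformly in the time and the state. In the first two cases this follows from \eqref{eq:allpairs}, as $\varpi(y)\leq\sqrt\Delta/n$. In the third, restrict each $b_v$ to the sources within distance $K$ of $v$. After scaling by a constant, these vectors are admissible for $\omega_{2K}$. The average is thus $O(\omega_{2K}(G)+\kappa^K)$, and $K$ is arbitrary.

Let $v\neq w$ and $F\in C^3([-1,1]^2)$. A source $z\notin\{v,w\}$ causes centered jumps of size $O(d^{-1/2})$ in $(X_v,X_w)$. By Taylor's formula, these sources contribute
$$\tfrac12u_v^2\,\partial_1^2F+\tfrac12u_w^2\,\partial_2^2F+O\bigl(\ip{b_v}{b_w}+d^{-1/2}\bigr)$$
to the drift of $F(X_v,X_w)$. Here we used $\sum_{z\notin\{v,w\}}b_v(z)^2=u_v^2+O(1/d)$. The source $v$ contributes the jump part of $\mathcal L_t$ in the first variable, up to $O(d^{-1/2})$, and similarly for $w$. So the drift is $(\mathcal L_t\oplus\mathcal L_t)F$, up to an error that tends to zero in mean.

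The pairs $(X_v,X_w)$ are bounded martingales whose predictable variations grow at a bounded rate, so they are tight in the Skorokhod topology. Every limit solves the martingale problem for $\mathcal L_t\oplus\mathcal L_t$. That problem is well posed, being a bounded jump perturbation of a diffusion with Lipschitz coefficients \cite[Chapters 4 and 5]{ek}. Its solution is a pair of independent copies of $\X$, which has no fixed time of discontinuity. Hence $\E f_vf_w\to0$.
\end{proof}

\section{Measuring homophily: a reverse tail inequality}\label{sec:tail}
We can now state the main result. It has no assumption on $\omega_K$, because a graph for which $\omega_K$ is not small turns out to have far more homophilic colorings than we need.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$, a scheme with energy $\En$ and entropy $\Sn$, and $\varepsilon>0$. There is $\ell$ such that, for every $G\in\Gc(\ell)$ and every profile $(c_1,c_2)$ with $|c_1-pn|\leq1$,
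$$\pra{M_i-\am M_i\geq(\En-\varepsilon)\frac W4\ \text{ for }i=1,2}\geq\exp\bigl(-n(H(\eta)-\Sn+\varepsilon)\bigr).$$
\end{theorem}
\begin{proof}
It is enough to show that every sequence of graphs with maximum degree at most $\log n$ and $W/n\to\infty$ has a subsequence along which the inequality holds. As $\varepsilon$ is arbitrary, we may lose constant multiples of it.

\emph{Reductions.} Multiply $u$ by a Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $[-1+\gamma,1-\gamma]$ and vanishes near $\pm1$. The diffusion is unchanged until it leaves this interval, an event whose probability tends to zero with $\gamma$. By bounded convergence, $\En$ and $\Sn$ change arbitrarily little. So we may assume that $u$ vanishes near $\pm1$.

Next take the union of $G$ with a $2k$-regular graph on $V$, where $k=\lceil\sqrt{W/n}\,\rceil$. This changes $W$, $M_i$ and $\am M_i$ by $o(W)$. So we may assume that $d\to\infty$ and $\Delta\leq2\log n$, as in Section \ref{sec:cov}.

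Call $\xi\in\{-1,1\}^V$ \emph{good} if
$$\Bigl|\sum_v(\xi_v-\eta)\Bigr|\leq\frac n{\Delta^2},\qquad\Bigl|\sum_vd_v(\xi_v-\eta)\Bigr|\leq n,\qquad Y(\xi)\geq(\En-\varepsilon)W.$$
A good vector can be given the profile $\col$ by changing $O(n/\Delta^2)$ coordinates. This alters each $M_i$ by $O(n/\Delta)$, and each coloring arises from $e^{o(n)}$ vectors. In view of \eqref{eq:MY} and $n=o(W)$, it remains to find $\frac12e^{n(\Sn-\varepsilon)}$ good vectors.

We construct a random vector $\xi$ and an auxiliary random object $\Omega$ such that, with probability at least $1/2$, the vector $\xi$ is good and its conditional probability satisfies
\begin{equation}\label{eq:atom}
\pra{\xi\mid\Omega}\leq e^{-n(\Sn-\varepsilon)}.
\end{equation}
Summing over the good vectors and averaging over $\Omega$ then gives the required count. After passing to a subsequence, one of the following two cases occurs.

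\emph{Case 1: $\omega_K(G)>\omega$ for some fixed $K$ and $\omega>0$.} Let $(\phi_v)$ witness this. Put $\bar\phi_v=d_v^{-1}\sum_{w\sim v}\phi_w$ and $\chi_v=(\phi_v+\bar\phi_v)/2$. All inner products are nonnegative, so
$$\sum_{vw\in E(G)}\ip{\chi_v}{\chi_w}\geq\frac14\sum_v\sum_{w\sim v}\ip{\bar\phi_v}{\phi_w}=\frac14\sum_vd_v|\bar\phi_v|^2\geq\frac\omega4\sqrt d\,W.$$
Let $\Omega=(\Omega_v)$ be a centered Gaussian vector with unit variances and covariances $\ip{\chi_v}{\chi_w}$ for $v\neq w$. It exists because $|\chi_v|\leq1$. Given $\Omega$, draw independent signs $\xi_v$ with means $\eta+\rho\,{\rm sgn}(\Omega_v)$, where $\rho>0$ is a small constant. Then $\E\xi_v=\eta$ and
$$\E Y(\xi)=\frac{2\rho^2}\pi\sum_{vw\in E(G)}\arcsin\ip{\chi_v}{\chi_w}\geq\frac{\rho^2\omega}{2\pi}\sqrt d\,W,$$
so that $\E Y(\xi)/W\to\infty$.

The restrictions of $\xi$ to two sets at distance more than $K+2$ are independent. The three statistics defining a good vector therefore have variance at most $n\Delta^{O(K)}$, and $\xi$ is good with probability tending to one. For good $\xi$,
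$$\pra{\xi\mid\Omega}\leq\prod_v\frac{1+\eta\xi_v+\rho}2\leq\exp\bigl(-n(H(\eta)-O(\rho)-o(1))\bigr).$$
Since $\Sn\leq H(\eta)$, this gives \eqref{eq:atom} when $\rho$ is small.

\emph{Case 2: $\omega_K(G)\to0$ for every $K$.} Run the process of Section \ref{sec:cov} with $\delta$ so small that $T\|u\|_\infty\sqrt\delta<\varepsilon/2$.

At any ring, all coordinates of $X$ move in the same direction. Hence, if a function $F$ is $L$-Lipschitz for the $\ell^1$ norm, the martingale part of $F(X(t))$ has variance at most
$$L^2\,\E\int_0^T\sum_{v,w\in V}\ip{b_v}{b_w}\,dt=o(L^2n^2\Delta^{-4})$$
by \eqref{eq:allpairs}. The three statistics have $L=1$, $L=\Delta$ and $L=O(\Delta)$, respectively. They are multilinear, so the final rounding preserves their means, and it adds variance $O(L^2n)$. The first two statistics have no drift, so the first two conditions for a good vector hold with probability tending to one. For the third we obtain, in probability,
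$$Y(\xi)=\int_0^T\sum_{vw\in E(G)}\ip{b_v}{b_w}\,dt+o(n).$$
Apply Theorem \ref{thm:lln} to $f(x)=u(t,x)$ and to $f(x)=\delta+\lambda(t)(1-x^2)+u(t,x)^2$. For each $t$ it gives, in $L^1$,
$$\frac1W\sum_vu_v\left(\sqrt{A_v}-\sqrt{\delta d_v}\right)\longrightarrow\E[u(t,\X_t)]\left(\sqrt{q'(t)+\delta}-\sqrt\delta\right).$$
The left side is uniformly bounded, so we may integrate in $t$. By \eqref{eq:edges} and the choice of $\delta$, we have $Y(\xi)\geq(\En-\varepsilon)W$ with probability tending to one.

It remains to prove \eqref{eq:atom}. Let $\Omega$ consist of all the clocks and all the fair signs drawn in step (a). Let $x^\circ_v$ be the value of $X_v$ just before the first ring of the source $v$, or at time $T$ if there is no ring. The pair $(\Omega,\xi)$ determines the whole trajectory, and
$$\pra{\xi\mid\Omega}=\prod_v\frac{1+\xi_vx_v^\circ}2 .$$
List the factors in the order in which the signs are drawn. Given the past, the negative logarithm of the factor of $v$ has mean $H(x^\circ_v)$ and bounded variance. Thus $-\log\pra{\xi\mid\Omega}=\sum_vH(x_v^\circ)+o(n)$ in probability. Since $H(\pm1)=0$, compensating the independent clocks gives
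$$\sum_vH(x_v^\circ)=\int_0^T\lambda(t)\sum_vH(X_v(t))\,dt+\sum_vH(X_v(T))+o(n)$$
in probability. By Theorem \ref{thm:lln} and \eqref{eq:entropy}, the right side is $n\Sn+o(n)$ in probability. This proves \eqref{eq:atom}.
\end{proof}

\begin{remark}
For $s>2$ classes with fixed positive proportions $p_1,\ldots,p_s$, apply the theorem to the first class against the rest, and then divide the rest uniformly. The second step has variance $O(n\log^2n)$ by the formula in \cite{afs0}. So the same probability bound holds with the excess of class $i\geq2$ multiplied by $(p_i/(1-p_1))^2$. In particular, all classes can be made homophilic at once at the scale $W$. We make no claim that this bound is sharp.
\end{remark}

\section{Discussion, examples, and applications}\label{sec:appl}
Theorem \ref{thm:main} turns the extremal problem into the choice of a function $u$ and a rate $\lambda$. We make two choices.

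\subsection{An explicit example}
Let $\mathcal N$ and $\varphi$ be the standard normal distribution function and density. Put $\theta=\mathcal N^{-1}(p)$ and
$$\En_0(p)=\frac2\pi e^{-\theta^2/2}\int_0^1\frac{e^{-\theta^2/(2+2t)}}{(1-t^2)^{1/4}}\,dt.$$
At $p=1/2$ this is a beta integral, and $\En_0(1/2)=\Gamma(3/4)/(\sqrt\pi\,\Gamma(5/4))=0.76275\ldots$

\begin{theorem}\label{thm:explicit}
For $p\in(0,1)$ and $0<e<\En_0(p)$ there are $\ell$ and $c>0$ with the following property. Every $G\in\Gc(\ell)$ has at least $\exp(cn)$ colorings of each profile with $|c_1-pn|\leq1$ such that $M_i\geq p_i^2m+eW/4$ for $i=1,2$. In particular, if $p=1/2$ and $n$ is even, $G$ has at least $\exp(cn)$ bisections that cut at most $(m-eW)/2$ edges and have modularity at least $eW/(2m)$. The statement on bisections is false for every $e>\Par_*$.
\end{theorem}
\begin{proof}
Take $\lambda=0$, $T<1$ and
$$u(t,x)=\frac2{\sqrt{1-t}}\,\varphi\left(\mathcal N^{-1}\left(\frac{1+x}2\right)\right).$$
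The resulting diffusion is $U_t=2\mathcal N\bigl((\theta+B_t)/\sqrt{1-t}\bigr)-1$, the Krivine diffusion of Eldan and Naor \cite{en}. The quantity $u(t,U_t)/2$ is the conditional density of $B_1$ at $-\theta$, given $B_t$. Its mean is $\varphi(\theta)$. Its second moment is the density at $(\theta,\theta)$ of two standard normal variables with correlation $t$. Thus
$$\E u(t,U_t)=2\varphi(\theta),\qquad q'(t)=\frac{2\,e^{-\theta^2/(1+t)}}{\pi\sqrt{1-t^2}}.$$
The energy tends to $\En_0(p)$ as $T\to1$, and the entropy is positive for each $T<1$. Theorem \ref{thm:main} now gives the first statement.

For $p=1/2$ the cut has $m-M_1-M_2\leq(m-eW)/2$ edges. The modularity of a partition into two classes equals
$$\frac{2}{m^2}\left(M_1M_2-\frac{(m-M_1-M_2)^2}{4}\right),$$
which is then at least $eW/(2m)$. The last statement follows from \eqref{eq:dms}.
\end{proof}

\subsection{The worst network}
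From now on the two classes are equal, so $n$ is even, $\eta=0$ and $M_1+M_2=(m+Y)/2$. The free energy of the SK model is
$$\Par(\beta)=\lim_{n\to\infty}\frac1n\E\log\sum_{\xi\in\{-1,1\}^n}\exp\Bigl(\frac\beta{\sqrt n}\sum_{i<j}J_{ij}\xi_i\xi_j\Bigr),$$
where the $J_{ij}$ are independent standard normal variables. It is convex and differentiable, and $\Par'(\beta)\to\Par_*$ as $\beta\to\infty$. We recall the facts we need.

For a probability measure $\nu$ on $[0,1]$ with distribution function $F$, let $\Phi$ solve
$$\Phi_t+\frac{\beta^2}2\left(\Phi_{yy}+F(t)\Phi_y^2\right)=0,\qquad\Phi(1,y)=\log(2\cosh y).$$
Let $Z$ solve $dZ_t=\beta^2F(t)\Phi_y(t,Z_t)\,dt+\beta\,dB_t$ with $Z_0=0$, and put $Q=\int_0^1tF(t)\,dt$.
\begin{enumerate}[label={\rm(P\arabic*)}]\itemsep0em
\item\label{P1} $\Par(\beta)$ is the minimum over $\nu$ of $\Phi(0,0)-\beta^2Q/2$ \cite{tal}. The minimizer is unique \cite{ac2} and is called the \emph{Parisi measure}. For this measure, $\Par'(\beta)=\beta Q$ \cite{pan}.
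\item\label{P2} $\Phi$ is positive and even in $y$, and its derivatives in $y$ are bounded and jointly continuous. Moreover $\Phi_{yy}>0$, the map $\Phi_y(t,\cdot)$ is onto $(-1,1)$, and It\^o's formula applies to $\Phi$ and to these derivatives \cite{ac1,jt}.
\item\label{P3} For the Parisi measure and every $t$ in its support, $\E\Phi_y(t,Z_t)^2=t$ and $\beta^2\,\E\Phi_{yy}(t,Z_t)^2\leq1$ \cite{ac1}.
\end{enumerate}

Call $\beta$ \emph{gapless} if the support of its Parisi measure is $[0,q_*]$ for some $q_*\geq0$. Every $\beta\leq1$ is gapless, with $q_*=0$ and $\Par(\beta)=\log2+\beta^2/4$. Zhou \cite{zhou} proved that every $\beta$ slightly larger than $1$ is gapless. For large $\beta$ this is the hypothesis used in \cite{mon}. To our recollection a proof for all $\beta$ was announced by Lopatto in 2026, but we have not checked this and do not use it. Put
$$I(\beta)=\log2-\Par(\beta)+\beta\Par'(\beta).$$

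\begin{theorem}\label{thm:parisi}
Let $\beta>0$ and $\varepsilon>0$, and let the two classes be equal.
\begin{enumerate}[label={\rm(\roman*)}]\itemsep0em
\item\label{i} If $\beta$ is gapless, there is $\ell$ such that every $G\in\Gc(\ell)$ of even order satisfies
$$\pra{M_1+M_2\geq\frac m2+(\Par'(\beta)-\varepsilon)\frac W2}\geq\exp\bigl(-n(I(\beta)+\varepsilon)\bigr).$$
\item\label{ii} Let $e\geq0$ and $\ell$ be given. If $d$ is a large enough constant, then with probability tending to one the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ lies in $\Gc(\ell)$ and satisfies
$$\pra{M_1+M_2\geq\frac m2+e\frac W2}\leq\exp\bigl(-n(\log2-\Par(\beta)+\beta e-\varepsilon)\bigr).$$
\end{enumerate}
At $e=\Par'(\beta)$ the two exponents agree up to $2\varepsilon$. If there are arbitrarily large gapless $\beta$, then the bound on the cut in Theorem \ref{thm:explicit} is attained by some bisection for every $e<\Par_*$.
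\end{theorem}
\begin{proof}
For \ref{i} we construct schemes whose energy and entropy tend to $\Par'(\beta)$ and $\Par(\beta)-\beta\Par'(\beta)$, and then apply Theorem \ref{thm:main}.

\emph{The diffusion.} Take the Parisi measure and, as in \cite{mon}, put $U_t=\Phi_y(t,Z_t)$. It\^o's formula gives $dU_t=\beta\Phi_{yy}\,dB_t$. So we define $u$ by
$$u(t,\Phi_y(t,y))=\beta\Phi_{yy}(t,y).$$
By \ref{P2} this function has the regularity required of a scheme. By \ref{P3}, $q_*<1$. For $t\geq q_*$ we have
$$F(t)=1,\qquad\Phi(t,y)=\log(2\cosh y)+\frac{\beta^2}2(1-t),\qquad u(t,x)=\beta(1-x^2).$$

Put $\psi(t)=\E u(t,U_t)^2$, the derivative of $\E U_t^2$. If $q_*>0$, then \ref{P3} shows that $\psi=1$ on $[0,q_*]$. In every case $\psi(q_*)\leq1$. The drift of $\Phi_{yy}(t,Z_t)$ is $-\beta^2F\Phi_{yy}^2$, and its mean at time $q_*$ is $1-q_*$. Hence
\begin{equation}\label{eq:meanu}
\E u(t,U_t)=\beta\int_t^1F(r)\,dr\qquad(0\leq t\leq q_*).
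\end{equation}

\emph{The function $\psi$ is nonincreasing on $[q_*,1]$.} We use a standard change of measure (see \cite{ac1}). By Girsanov's theorem and the equation for $\Phi$, the law of $Z$ up to time $t\geq q_*$ has the following density with respect to the law of $\beta B$:
$$\exp\int_0^tF(r)\,d\Phi(r,\beta B_r)=e^{\Phi(t,\beta B_t)}R,\qquad R=\exp\Bigl(-\int\Phi(r,\beta B_r)\,\nu(dr)\Bigr).$$
The factor $R$ depends only on the path up to time $q_*$. Since $u(t,U_t)=\beta\cosh^{-2}Z_t$,
$$\psi(t)=2\beta^2e^{\beta^2(1-t)/2}\,\E\Lambda\bigl(\beta(B_t-B_{q_*})\bigr),\qquad\Lambda(y)=\E\bigl[R\cosh^{-3}(\beta B_{q_*}+y)\bigr].$$
The function $\Lambda$ is even. It is log-concave by Pr\'ekopa's theorem, because $\Phi(r,\cdot)$ and $\log\cosh$ are convex. (Approximate the integral in $R$ by finite sums and use bounded convergence.) So $\Lambda$ is nonincreasing in $|y|$, and the claim follows. In particular $\psi\leq1$ on $[q_*,1]$.

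\emph{The rate.} For $t\geq q_*$ let
$$\sigma(t)=\E(1-U_t^2)=1-q_*-\int_{q_*}^t\psi(r)\,dr\geq1-t.$$
Set $\lambda(t)=0$ for $t<q_*$, and
$$\lambda(t)=\frac1{1-t}-\frac{\psi(t)}{\sigma(t)}\qquad(q_*\leq t<1).$$
This rate is nonnegative and continuous on $[0,1)$, so every horizon $T\in(q_*,1)$ gives a scheme. For $t\geq q_*$ we have $\pra{\tau>t}=(1-t)/\sigma(t)$. Therefore $\E(1-\X_t^2)=1-t$ and $\E u(t,\X_t)=\beta(1-t)$. Thus $q(t)=t$ throughout, and together with \eqref{eq:meanu} we get, as $T\to1$,
$$\En\longrightarrow\beta\int_0^1\int_t^1F(r)\,dr\,dt=\beta Q=\Par'(\beta).$$

\emph{The entropy.} After time $q_*$ the drift of $H(U_t)$ is $-\beta^2(1-U_t^2)/2$. Hence
$$\Sn\longrightarrow\E H(U_{q_*})-\frac{\beta^2}2\int_{q_*}^1(1-t)\,dt=\E H(U_{q_*})-\frac{\beta^2}4(1-q_*)^2.$$
Since $H(\tanh y)=\log(2\cosh y)-y\tanh y$, we have
$$H(U_{q_*})=\Phi(q_*,Z_{q_*})-Z_{q_*}U_{q_*}-\frac{\beta^2}2(1-q_*).$$
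The drift of $\Phi(t,Z_t)-Z_tU_t$ is $-\beta^2FU_t^2/2-\beta^2\Phi_{yy}$. By \ref{P3} and \eqref{eq:meanu},
$$\E H(U_{q_*})=\Phi(0,0)-\frac{\beta^2}2\Bigl(Q-\frac{1-q_*^2}2\Bigr)-\beta^2\Bigl(Q-\frac{(1-q_*)^2}2\Bigr)-\frac{\beta^2}2(1-q_*).$$
The terms in $q_*$ cancel in the limit of $\Sn$, which is $\Phi(0,0)-\frac32\beta^2Q$. By \ref{P1} this equals $\Par(\beta)-\beta\Par'(\beta)$, and \ref{i} is proved.

Part \ref{ii} is essentially in \cite{dms}, and we recall the argument. For real numbers $J'_{ij}$ let
$$\Psi(J')=\log\sum_\xi\exp\Bigl(\beta\sum_{i<j}J'_{ij}\xi_i\xi_j\Bigr),$$
where $\xi$ runs over the bisections. Take $J'_{ij}=(\mathbf 1\{i\sim j\}-d/n)/\sqrt d$. These variables have mean zero, variance $(1-d/n)/n$, and third absolute moment at most $1/(n\sqrt d)$. The third derivatives of $\Psi$ are $O(\beta^3)$. Replace the variables one at a time by normal ones, and then drop the balance constraint. This gives
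$$\E\Psi\leq n\Par(\beta)+O(\beta^3n/\sqrt d)+o(n).$$
The variance of $\Psi$ is $O(n)$ by the Efron--Stein inequality. On bisections, $\sum_{i<j}J'_{ij}\xi_i\xi_j=Y/\sqrt d+\sqrt d/2$. So at most $\exp(\Psi-\beta eW/\sqrt d)$ bisections have $Y\geq eW$. Finally, with probability tending to one, the maximum degree is at most $\log n$ and $W=n\sqrt d\,(1+O(1/d))$. This proves \ref{ii}.

The last assertion follows from \ref{i} and $\Par'(\beta)\to\Par_*$.
\end{proof}

\subsection{Reading the bound}
For a sparse $d$-regular graph and equal classes, the level $e$ corresponds to a $z$-score of about $e\sqrt{2n}$. The normal approximation then gives the significance $\exp(-e^2n)$, to leading order. For large $d$ the configuration model gives the same exponent, by Stirling's formula applied to the distribution in the toy example of \cite{afs}. Cantelli's bound is only of order $1/n$.

Theorem \ref{thm:parisi} locates the true worst case. Up to $e=1/2$ its exponent is $e^2$. For $e>1/2$ the exponent in \ref{ii}, at $\beta=2e$, is strictly larger than $e^2$, since $\Par(\beta)<\log2+\beta^2/4$ for $\beta>1$ \cite{ton}. There the configuration model no longer describes the worst case, and the Parisi formula takes its place at all gapless levels. Theorem \ref{thm:explicit} adds that, on every graph in $\Gc(\ell)$ of even order with $\ell$ large, the modularity scale for equal classes extends at least to $0.7627\,W/(2m)$.

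\begin{remark}
The results are one-sided, and some sparsity is needed. On a disjoint union of cliques, every bisection has $Y\geq-n/2$, so there is no counterpart for anti-homophily. On $K_{n/2,n/2}$ every bisection has $Y\leq0$, so the bound on the degrees cannot simply be dropped.
\end{remark}

\section{Conclusion}\label{sec:concl}
We proved a lower bound on the tail probabilities of the random coloring model with two classes. It applies to every graph whose degrees are at most $\log n$ and have a large average square root, and it depends on the graph only through $n$, $m$ and $\sum_v\sqrt{d_v}$. For equal classes and large degrees, random graphs attain it at all gapless levels. Unconditionally, the endpoint of the worst-case homophily scale lies between $0.76275\ldots$ and $\Par_*=0.76316\ldots$

Several questions are not settled here. Exact sharpness at every level depends on the absence of gaps in the Parisi measure. We do not know the worst-case exponent for unequal classes. For three or more classes the increments of the biases are vectors, and the positivity behind Theorem \ref{thm:cov} is lost. Finally, our estimates are asymptotic in the degree and give no useful numbers for networks of small degree.

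\end{document}
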